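# Sharp Asymptotics for the Error of LMS Algorithms Tracking Slow Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the asymptotic size and distribution of the error of the least mean squares (LMS) algorithm with step size $\mu$, when the parameter is a finite-state Markov chain with transition matrix $I+\varepsilon Q$ and no absorbing state. The signals are bounded and weakly dependent, and they may depend on the chain. The results apply after an initial period of order $\mu^{-1}\log(1/\mu)$. Yin and Krishnamurthy proved the mean-square bound $O(\mu+\varepsilon/\mu)$, and a diffusion limit for $\varepsilon=O(\mu^2)$. First, it is shown that the diffusion limit holds if and only if $\varepsilon\log(1/\mu)=o(\mu)$. Then, for $\varepsilon=o(\mu)$, the mean-square bound is replaced by an asymptotic equality with explicit constants, for moments of every positive order. If in addition $\log(1/\varepsilon)=o(\mu^{-1/3})$ and the noise covariance satisfies an averaging condition, the tail probability of the error is found up to a factor $1+o(1)$. This holds uniformly over all levels up to any fixed fraction of the smallest distance between states, and the restriction on $\log(1/\varepsilon)$ is sharp. Applications to hidden Markov estimation and multiuser detection are given.

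**Index Terms**—Adaptive filtering, diffusion approximation, hidden Markov model (HMM), Markovian parameter, moderate deviations, tracking error.

## I. INTRODUCTION

This work concerns the LMS algorithm applied to a parameter that stays constant for long periods and then jumps. The step size is $\mu$, and jumps occur at a rate of order $\varepsilon$. Observation noise causes errors of size $\sqrt\mu$ at all times. Each jump causes an error of order one that lasts for about $1/\mu$ steps. We determine how these two effects combine in the moments and the tail of the error.

Our starting point is the paper of Yin and Krishnamurthy [1]. For signals independent of the chain, they proved that the mean-square error is $O(\mu+\varepsilon/\mu)$ [1, Theorem 6]. For $\varepsilon=O(\mu^2)$, they showed that the error divided by $\sqrt\mu$ is tight and, if its initial value converges, has an Ornstein–Uhlenbeck limit [1, Lemma 16 and Theorem 18]. A chain moving on the time scale of the algorithm is treated in [2], and several relations between $\varepsilon$ and $\mu$ are studied for the sign-error algorithm in [3].

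For parameters that drift by small increments, the division of the mean-square error into a noise term and a lag term goes back to [4]. It is made rigorous for dependent data in [5], [6]. Our formula for the second moment has this classical form. Rare jumps, however, have $L^p$ norm of order $\varepsilon^{1/p}$, so their other moments and their tails are not governed by their variance.

More recently, worst-case bounds for drifting targets were obtained in [7]. For a fixed target, quantitative Gaussian approximations are given in [8], [9], and Cramér-type estimates are also available; see, e.g., [10]. Conditional normality about a random mean is familiar for Markov-modulated Ornstein–Uhlenbeck processes [11]. The role of the delay after a jump is known from the filtering of slow chains [12], [13]. To our knowledge, the exact range of the diffusion limit in [1] and a uniform relative approximation of the tail have not been obtained before.

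Two examples from [1] show why these questions matter.

*Example 1 (Multiuser Detection):* When the set of active users changes, the optimal linear receiver jumps. The covariance of the regressor changes at the same moment, so the analysis should allow signals that depend on the chain.

*Example 2 (State Estimation of a Slow HMM):* Rounding the LMS estimate to the nearest state gives an inexpensive estimator of a hidden chain. Its probability of error tends to zero, so weak convergence cannot determine the order of that probability.

**Main Results:** Put $\rho=\varepsilon/\mu$. In this summary the chain has no absorbing state, the signals satisfy the boundedness and dependence condition (A2), and the initial period has passed.

i) Under a functional central limit condition (A3), the diffusion limit holds if and only if $\rho\log(1/\mu)\to0$ (Theorem 7).

ii) Under (A3), if $\rho\to0$, the $p$th absolute moment of the error is asymptotic to $a_p\mu^{p/2}+b_p\rho$ for every $p>0$, with explicit coefficients (Theorem 8).

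iii) Under a covariance condition (A4), if $\rho\to0$ and $\log(1/\varepsilon)=o(\mu^{-1/3})$, the tail of the error is that of the larger of a Gaussian term and a lag determined by the chain. The relative error vanishes uniformly over all levels up to any fixed fraction of the smallest distance between states (Theorem 11). The restriction on $\varepsilon$ is sharp (Proposition 16).

iv) If $\rho\to0$ and $\log(1/\varepsilon)=o(1/\mu)$, the rounded estimate is wrong with probability asymptotic to an explicit multiple of $\rho$ (Theorem 17).

Section II formulates the problem, and Section III derives moment bounds. Section IV proves i)–iii), Section V treats the examples, and Section VI contains further remarks.

We write $z'$ for the transpose and $|z|$ for the Euclidean or operator norm. Positive constants $K,c$ may change from line to line. They depend only on the fixed data and the bounds in the assumptions, while $K_p$ may also depend on $p$. Both $\mu$ and $\varepsilon$ are always sufficiently small. Limits are taken along arbitrary sequences $(\mu,\varepsilon,n)$ with $\mu,\varepsilon\to0$.

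## II. FORMULATION

Let $\{\mathcal F_k\}$ be a filtration, with conditional expectation $E_k$ and conditional probability $P_k$. The observations are
$$y_k=\varphi_k'\theta_k+e_k,\qquad \theta_k=\bar\theta_{\alpha_k}.\tag{1}$$
Here $\varphi_k\in\mathbb R^d$ and $e_k\in\mathbb R$ are $\mathcal F_{k+1}$-measurable, and $\alpha_k\in\{1,\dots,S\}$ is $\mathcal F_k$-measurable, with $S\ge2$. The vectors $\bar\theta_i$ are distinct. Put $\Delta_{ij}=\bar\theta_j-\bar\theta_i$ and $\delta=\frac12\min_{i\ne j}|\Delta_{ij}|$.

*Assumption on the Markov Chain:*

**(A1)** For a fixed generator $Q=(q_{ij})$, we have $P_k(\alpha_{k+1}=j)=(I+\varepsilon Q)_{ij}$ on $\{\alpha_k=i\}$. The initial distribution is arbitrary.

Write $q_i=-q_{ii}$ and $\pi_k(i)=P(\alpha_k=i)$. State $i$ is absorbing if $q_i=0$. There is a *jump at step $k$* if $\alpha_{k+1}\ne\alpha_k$, and $\chi_k$ denotes the indicator of this event.

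*Adaptive Algorithm:* Starting from an $\mathcal F_0$-measurable $\hat\theta_0$ with $|\hat\theta_0|\le K$, let
$$\hat\theta_{k+1}=\hat\theta_k+\mu\varphi_k(y_k-\varphi_k'\hat\theta_k).\tag{2}$$
With $A_k=\varphi_k\varphi_k'$, $\xi_k=\varphi_ke_k$ and $\Delta_k=\theta_{k+1}-\theta_k$, the error $\tilde\theta_k=\theta_k-\hat\theta_k$ satisfies
$$\tilde\theta_{k+1}=\tilde\theta_k-\mu(A_k\tilde\theta_k+\xi_k)+\Delta_k.\tag{3}$$

*Assumption on the Signals:*

**(A2)** The signals $\varphi_k,e_k$ are bounded by $K$. There are symmetric positive-definite matrices $B_i$, and adapted processes $V_k,v_k$ bounded by $K$, such that
$$|E_k(A_k+V_{k+1})-V_k-B_{\alpha_k}|+|E_k(\xi_k+v_{k+1})-v_k|\le K\varepsilon.\tag{4}$$

*Remark 3:* The bounded signals of [1] satisfy (A2) with $B_i=B$ and zero right-hand side in (4). Take
$$V_k=\sum_{j\ge k}E_k(A_j-B),\qquad v_k=\sum_{j\ge k}E_k\xi_j,$$
which are the series assumed to be bounded there. Condition (A2) does not require the signals to be independent of the chain.

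Define the bounded martingale differences
$$M_k=A_k+V_{k+1}-E_k(A_k+V_{k+1}),\qquad \eta_k=\xi_k+v_{k+1}-E_k(\xi_k+v_{k+1}).$$
Then (4) gives a decomposition of Gordin's type [14]:
$$A_k-B_{\alpha_k}=M_k+V_k-V_{k+1}+O(\varepsilon),\qquad \xi_k=\eta_k+v_k-v_{k+1}+O(\varepsilon).\tag{5}$$

*Lag and Fluctuation:* Write $\tilde\theta_k=m_k+x_k$, where the *lag* $m_k$ is defined by
$$m_0=0,\qquad m_{k+1}=(I-\mu B_{\alpha_k})m_k+\Delta_k.\tag{6}$$
It depends only on the path of the chain. Let $\lambda$ and $\Lambda$ be the smallest and largest of all eigenvalues of the $B_i$.

The vector $z_k=\theta_k-m_k$ obeys $z_{k+1}=(I-\mu B_{\alpha_k})z_k+\mu B_{\alpha_k}\theta_k$. Thus $|z_{k+1}|\le(1-\lambda\mu)|z_k|+K\mu$, and so $|m_k|\le K$. At a step without a jump,
$$e^{-2\Lambda\mu}|m_k|\le|m_{k+1}|\le e^{-\lambda\mu}|m_k|.\tag{7}$$
The initial period is measured by
$$N=\lceil2(\lambda\mu)^{-1}\log(1/\mu)\rceil.$$

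## III. MOMENT BOUNDS

We first show that, for $\varepsilon\le\mu$, the fluctuation $x_k$ is of order $\sqrt\mu$ even immediately after a jump.

**Theorem 4:** Assume (A1) and (A2). There is $c_0>0$ such that, for $2\le p\le c_0/\mu$ and $0\le k\le n$,
$$(E_k|x_n|^p)^{1/p}\le K\big(e^{-\lambda\mu(n-k)/4}|x_k|+\sqrt{p\mu}+\varepsilon\big).\tag{8}$$

*Proof:* We use the following inequality. For $p\ge2$ and random vectors with $E(Y\mid X)=0$,
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2,\tag{9}$$
where $\|X\|_p=(E|X|^p)^{1/p}$. This is [16, Proposition 4.3] for one-column matrices. Its use for linear stochastic approximation follows [17].

By (3) and (6),
$$x_{j+1}=(I-\mu B_{\alpha_j})x_j-\mu\{(A_j-B_{\alpha_j})\tilde\theta_j+\xi_j\}.\tag{10}$$
Introduce the perturbed variable
$$w_j=x_j-\mu(V_j\tilde\theta_j+v_j).\tag{11}$$
Since $m_j$ is bounded, $|w_j-x_j|\le K\mu(1+|x_j|)$ and $1+|\tilde\theta_j|\le K(1+|w_j|)$. Substituting (5) into (10) and using (3) gives
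$$w_{j+1}=(I-\mu B_{\alpha_j})w_j-\mu(M_j\tilde\theta_j+\eta_j+V_{j+1}\Delta_j)+R_j,\tag{12}$$
where
$$R_j=\mu^2V_{j+1}(A_j\tilde\theta_j+\xi_j)-\mu^2B_{\alpha_j}(V_j\tilde\theta_j+v_j)+O\big(\mu\varepsilon(1+|\tilde\theta_j|)\big).$$
In particular, $|R_j|\le K\mu(\mu+\varepsilon)(1+|w_j|)$.

We have $|E_jV_{j+1}\Delta_j|\le K\varepsilon$, so this conditional mean can be moved into the remainder. The middle term of (12) then becomes a martingale difference bounded by $K\mu(1+|w_j|)$.

Let $a_j=(E_k|w_j|^p)^{1/p}$ for $j\ge k$. By (9) and the triangle inequality,
$$a_{j+1}\le\{(1-\lambda\mu)^2a_j^2+Kp\mu^2(1+a_j)^2\}^{1/2}+K\mu(\mu+\varepsilon)(1+a_j).$$
Squaring, with $(a+b)^2\le(1+\lambda\mu)a^2+(1+(\lambda\mu)^{-1})b^2$, yields
$$a_{j+1}^2\le(1-\lambda\mu)a_j^2+K\mu(p\mu+\varepsilon^2)(1+a_j^2).$$
For small $c_0$ and $\varepsilon$, the right-hand side is at most $(1-\lambda\mu/2)a_j^2+K\mu(p\mu+\varepsilon^2)$. Iterating and returning to $x_n$ proves (8). ∎

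**Corollary 5:** Assume (A1), (A2) and $\varepsilon\le\mu$. For $p>0$ and $N\le k<n$,
$$E|x_k|^p\le K_p\mu^{p/2},\qquad E[\chi_k|x_n|^p]\le K_p\varepsilon\mu^{p/2},\tag{13}$$
$$P(|x_k|>t)\le Ke^{-ct^2/\mu},\qquad 0\le t\le1.\tag{14}$$

*Proof:* Since $e^{-\lambda\mu N/4}\le\sqrt\mu$, (8) gives $\|x_k\|_p\le K\sqrt{p\mu}$ for $2\le p\le c_0/\mu$. This proves the first bound. Markov's inequality with $p=ct^2/\mu$ and small $c$ proves (14), which is trivial if this $p$ is below 2.

For $p\ge2$, (8) and (10) give
$$E_{k+1}|x_n|^p\le K_p(|x_{k+1}|^p+\mu^{p/2})\le K_p(|x_k|^p+\mu^{p/2}).$$
Multiply by $\chi_k$ and use $E_k\chi_k\le K\varepsilon$ to obtain the second bound in (13). The case $p<2$ follows from Hölder's inequality and $E\chi_k\le K\varepsilon$. ∎

## IV. DIFFUSION APPROXIMATION, MOMENTS, AND TAILS

### A. Properties of the Lag

Put $\Psi(r)=\min\{1,\rho\log(2+1/r)\}$ for $r>0$.

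**Lemma 6:** Under (A1), the lag (6) has the following properties.

a) $E|m_n|^p\le K_p\rho$ for $p>0$, and $P(|m_n|>r)\le K\Psi(r)$.

b) For $0<a<b$,
$$P(a\le|m_n|\le b)\le K\{\varepsilon+\rho\log(b/a)\}.\tag{15}$$

c) If no state is absorbing and $n\ge N$, then
$$P(|m_n|>r)\ge c\Psi(r),\qquad\sqrt\mu\le r\le\delta/2.\tag{16}$$

d) Let $F(j,\cdot)$ be continuous, with $|F(j,z)|\le K|z|^p$ for some $p>0$. If $\rho\to0$ and $n\ge N$, then
$$EF(\alpha_n,m_n)=\rho\sum_{i\ne j}\pi_n(i)q_{ij}\int_0^\infty F(j,e^{-B_jt}\Delta_{ij})\,dt+o(\rho).\tag{17}$$

*Proof:* a) If the last jump before time $n$ is at step $k$, then $|m_n|\le Ke^{-\lambda\mu(n-1-k)}$. If there is none, $m_n=0$. Sum over $k$, using $E\chi_k\le K\varepsilon$.

b) Let $0\le l\le1/\varepsilon$. Given $\alpha_0$, the first $l$ steps contain no jump with probability at least $c$. In that case $(\alpha_l,m_l)=(\alpha_0,0)$, so
$$P(a\le|m_{n+l}|\le b)\ge cP(a\le|m_n|\le b).$$
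Sum over $l$. The times $n+l$ split into stretches without jumps, whose expected number is at most $K$. By (7), each stretch contains at most $1+(\lambda\mu)^{-1}\log(b/a)$ visits of $|m_k|$ to $[a,b]$. This proves (15).

c) Take $l=\lfloor\min\{1/\varepsilon,(4\Lambda\mu)^{-1}\log(\delta/r)\}\rfloor\le N$. If $|m_{n-l}|>\delta$, require that the next $l$ steps contain no jump. Otherwise require exactly one jump, just after which $|m_k|\ge\delta$. Either requirement has conditional probability at least $c\varepsilon l\ge c\Psi(r)$. By (7), either implies $|m_n|\ge\delta e^{-2\Lambda\mu l}>r$.

d) Decompose according to the last jump, at step $k=n-1-l$. For any locally bounded measurable $F$ with $F(j,0)=0$,
$$EF(\alpha_n,m_n)=\sum_{i\ne j}q_{ij}\sum_{l=0}^{n-1}\varepsilon(1-\varepsilon q_j)^lE\big[F\big(j,(I-\mu B_j)^l\{\Delta_{ij}+(I-\mu B_i)m_k\}\big);\alpha_k=i\big].\tag{18}$$
After division by $\rho$, this is a Riemann sum of mesh $\mu$ whose terms are bounded by $K_pe^{-p\lambda\mu l}$. Uniformly for bounded $\mu l$, we have
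$$(1-\varepsilon q_j)^l\to1,\quad\pi_k(i)-\pi_n(i)\to0,\quad(I-\mu B_j)^l-e^{-\mu lB_j}\to0,\quad E|m_k|\to0.$$
Since $\mu n\to\infty$, (17) follows. ∎

Part a) and Theorem 4 already recover the bound $E|\tilde\theta_n|^2=O(\mu+\rho)$ for $n\ge N$.

### B. Diffusion Limit

The next condition is the functional central limit assumption of [1], imposed at every starting time. For stationary signals independent of the chain, the starting time is immaterial. Let $\mathcal W$ be a standard Brownian motion in $\mathbb R^d$.

**(A3)** There are positive-definite matrices $C_i$ with the following property. As $\mu,\rho\to0$, for any deterministic starting times $k$, the process $\Xi(t)=\sqrt\mu\sum_{j=k}^{k+\lfloor t/\mu\rfloor-1}\xi_j$ satisfies
$$E[F(\Xi);\alpha_k=i]-\pi_k(i)EF(C_i^{1/2}\mathcal W)\to0$$
for every $i$ and every bounded continuous $F$ on $D([0,\infty);\mathbb R^d)$.

Let $X_i$ be the stationary solution of
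$$dX_i=-B_iX_i\,dt+C_i^{1/2}d\mathcal W.\tag{19}$$
Its covariance $\Sigma_i$ solves $B_i\Sigma_i+\Sigma_iB_i=C_i$. Let $Z_i\sim\mathcal N(0,\Sigma_i)$ be independent of all other variables. We say that processes $U(\cdot)$ *have the diffusion limit* if
$$E[F(U);\alpha_n=i]-\pi_n(i)EF(X_i)\to0$$
for every $i$ and every bounded continuous $F$.

**Theorem 7:** Assume (A1)–(A3) and $n\ge2N$.

a) If $\rho\to0$, then $x_{n+\lfloor t/\mu\rfloor}/\sqrt\mu$ has the diffusion limit.

b) If $\rho\log(1/\mu)\to0$, then $\tilde\theta_{n+\lfloor t/\mu\rfloor}/\sqrt\mu$ has the diffusion limit.

c) If no state is absorbing and $\rho\log(1/\mu)\not\to0$, then $\tilde\theta_n/\sqrt\mu$ is not tight.

*Proof:* a) Passing to a subsequence, suppose that $\pi_n$ converges. Fix $T>0$, let $k=n-\lfloor T/\mu\rfloor\ge N$, and put $Y(t)=w_{k+\lfloor t/\mu\rfloor}/\sqrt\mu$.

Sum (12) over a bounded interval of $t$ and divide by $\sqrt\mu$. The probability of a jump in the interval is $O(\rho)$. The martingale $\sqrt\mu\sum M_j\tilde\theta_j$ has second moment $O(\mu+\rho)$, so its maximum tends to zero in probability. The sum $\mu^{-1/2}\sum|R_j|$ has mean $O(\sqrt\mu)$. By (5), $\sqrt\mu\sum(\xi_j-\eta_j)=O(\sqrt\mu)$ uniformly.

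Gronwall's inequality now shows that the maximum of $|Y|$ on the interval is tight. Hence
$$Y(t)=Y(0)-B_{\alpha_k}\int_0^tY(u)\,du-\Xi(t)+o(1),$$
locally uniformly in probability. The solution of this linear equation depends continuously on its forcing term. By (A3), $Y(t)-e^{-B_{\alpha_k}t}Y(0)$ converges, jointly with $\alpha_k$, to the corresponding solution of (19) started at zero.

Shift time by $\mu\lfloor T/\mu\rfloor$. The initial term is at most $Ke^{-\lambda T}$ in $L^2$ by (13), and the shifted limit tends to the stationary solution as $T\to\infty$. Finally, (11) allows $w$ to be replaced by $x$.

b) For fixed $T$, with probability $1-O(\rho\log(1/\mu))$ there is no jump between times $n-N$ and $n+T/\mu$. On that event $|m_j|\le K\mu^2$ for $n\le j\le n+T/\mu$. Apply a).

c) Take a subsequence on which $\rho\log(1/\mu)$ is bounded away from zero, and put $r=(\sqrt\mu+\varepsilon)^{1/2}$. Then $\Psi(r)$ is bounded away from zero. This is clear if $\rho\ge1$, and otherwise it follows from $r\le2\mu^{1/4}$. By (8) and (16),
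$$P(|\tilde\theta_n|>r/2)\ge P(|m_n|>r)-P(|x_n|>r/2)\ge c\Psi(r)-Kr^2.$$
Since $r\to0$ and $r/\sqrt\mu\to\infty$, tightness fails. ∎

### C. Moments of the Tracking Error

**Theorem 8:** Assume (A1)–(A3), $\rho\to0$ and $n\ge2N$. Let $F:\mathbb R^d\to\mathbb R$ be continuous and positively homogeneous of degree $p>0$. Then
$$EF(\tilde\theta_n)=\mu^{p/2}\sum_i\pi_n(i)EF(Z_i)+\rho\sum_{i\ne j}\pi_n(i)q_{ij}\int_0^\infty F(e^{-B_jt}\Delta_{ij})\,dt+o(\mu^{p/2}+\rho).\tag{20}$$

*Proof:* For every $b>0$ there is a constant $K(b,F)$ such that
$$|F(m+x)-F(m)-F(x)|\le b(|m|^p+|x|^p)+K(b,F)|m|^{p/2}|x|^{p/2}.$$
Indeed, by homogeneity it suffices to consider the compact set $|m|+|x|=1$. There the left-hand side is continuous and vanishes when $m=0$ or $x=0$.

If there is no jump at steps $N,\dots,n-1$, then $|m_n|\le K\mu^2$. Decomposing according to the last jump and using (13), we obtain
$$E|m_n|^{p/2}|x_n|^{p/2}\le K_p\sum_{k=N}^{n-1}e^{-p\lambda\mu(n-1-k)/2}E[\chi_k|x_n|^{p/2}]+K_p\mu^{5p/4}\le K_p\mu^{p/4}(\rho+\mu^p).$$
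Since $b$ is arbitrary,
$$EF(\tilde\theta_n)=EF(x_n)+EF(m_n)+o(\mu^{p/2}+\rho).$$
The first term is evaluated by Theorem 7 a), with uniform integrability from (13). The second is evaluated by (17). ∎

**Corollary 9:** Under the conditions of Theorem 8,
$$E|\tilde\theta_n|^2=\frac\mu2\sum_i\pi_n(i)\operatorname{tr}(B_i^{-1}C_i)+\frac\varepsilon{2\mu}\sum_{i\ne j}\pi_n(i)q_{ij}\Delta_{ij}'B_j^{-1}\Delta_{ij}+o\Big(\mu+\frac\varepsilon\mu\Big).\tag{21}$$
If no state is absorbing, then $E|\tilde\theta_n/\sqrt\mu|^p-E|Z_{\alpha_n}|^p\to0$ if and only if $\varepsilon=o(\mu^{1+p/2})$.

*Proof:* Take $F(z)=|z|^p$. Without absorbing states, the coefficient of $\rho$ in (20) is bounded away from zero. ∎

For a stationary chain without absorbing states, the two leading terms of (21) are equal at the step size that minimizes their sum. At that step size the diffusion limit holds, but its covariance accounts for only half of the mean-square error.

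### D. Tail of the Tracking Error

To control relative errors, we impose on the noise covariance a condition of the same form as (4).

**(A4)** There are positive-definite matrices $C_i$ and an adapted matrix process $W_k$, bounded by $K$, such that
$$|E_k(\eta_k\eta_k'+W_{k+1})-W_k-C_{\alpha_k}|\le K\varepsilon.\tag{22}$$

*Remark 10:* Given (A1) and (A2), this condition implies (A3). By (22), the predictable variation of $\sqrt\mu\sum\eta_j$ tends in probability to $tC_i$ when the starting state is $i$. The martingale central limit theorem [18, Theorem 7.1.4] and (5) then apply.

Condition (A4) holds for the signals of Remark 3 if they are stationary, have positive-definite long-run covariance $C$, and are uniformly mixing with coefficients satisfying $\sum_ll\nu_l<\infty$. In that case
$$|E_k\xi_a\xi_b'-E\xi_a\xi_b'|\le K\min(\nu_{a-k},\nu_{b-a}),\qquad k\le a\le b.$$
Consequently
$$W_k=\sum_{j\ge k}\{E_k(\xi_j\xi_j'+\xi_jv_{j+1}'+v_{j+1}\xi_j')-C\}-v_kv_k'$$
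is bounded, and it satisfies (22) with zero right-hand side.

Define
$$G_i(s)=P(|Z_i|>s),\qquad\Pi_n(r)=P\big(\max\{|m_n|,\sqrt\mu|Z_{\alpha_n}|\}>r\big).\tag{23}$$

**Theorem 11:** Assume (A1), (A2), (A4), and that no state is absorbing. Suppose that $\rho\to0$, $\mu^{1/3}\log(1/\varepsilon)\to0$ and $n\ge2N$. Then
$$\sup_{r>0}\frac{|P(|\tilde\theta_n|>r)-\Pi_n(r)|}{\Pi_n(r)+\rho}\to0.\tag{24}$$
In particular, for every fixed $r_0<\min_{i\ne j}|\Delta_{ij}|$,
$$P(|\tilde\theta_n|>r)=(1+o(1))\Pi_n(r)\quad\text{uniformly for }0<r\le r_0.$$

*Remark 12:* The maximum appears in (23) because, by (15), the lag is unlikely to lie near any given level on a logarithmic scale. At the level $r$, it is therefore either negligible or decisive, apart from an event of negligible probability. When it is negligible, we need a Gaussian approximation with small relative error, conditional on the past. The next lemma supplies one by combining Lindeberg's replacement method with Kushner's perturbed test functions [15].

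We first record a property of $G_i$. In polar coordinates, $|Z_i|$ is a mixture of scaled chi variables whose scales lie in a compact subset of $(0,\infty)$. The hazard rate of each is at most $K(1+s)$. Therefore
$$0\le-G_i'(s)/G_i(s)\le K(1+s),\qquad G_i(s)\ge e^{-K(1+s)^2},\qquad s>0.\tag{25}$$

**Lemma 13:** Assume (A1), (A2), (A4) and $\varepsilon\le\mu$. Let $s>0$, $\kappa$ and $l$ vary so that
$$(1+s)/\kappa\to0,\qquad\gamma:=\sqrt\mu\,\kappa^3\to0,\qquad(1-\lambda\mu)^l\le\kappa^{-3}.$$
Then, uniformly in $k$ and on $\{\alpha_k=i,\ |\tilde\theta_k|\le\kappa\sqrt\mu\}$,
$$P_k\big(|\tilde\theta_{k+l}|>s\sqrt\mu\ \big|\ \chi_k=\dots=\chi_{k+l-1}=0\big)=(1+o(1))G_i(s).$$

*Proof:* Relabel time $k$ as $0$, condition on $\mathcal F_0$, and drop the index $i$.

*Step 1: Conditioning on the absence of jumps.* Let $X$ be bounded and $\mathcal F_{j+1}$-measurable, with $j<l$. By (A1), its conditional expectation under the conditioned law is $E_j[X(1-\chi_j)]/(1-\varepsilon q)$. This differs from $E_jX$ by at most $K\varepsilon\sup|X|$.

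Thus (A2) and (A4) hold up to time $l$ under the conditioned law, with $\eta_j$ changed by $O(\varepsilon)$. We use that law for the rest of the proof. The parameter is now constant, so Section III applies with $Q=0$, zero lag, and $x_j=\tilde\theta_j$.

Put $Y_j=w_j/\sqrt\mu$ and $h_j=1+|Y_j|$. By (11), $|\tilde\theta_j|\le K\sqrt\mu h_j$. Equation (12) becomes
$$Y_{j+1}=(I-\mu B)Y_j+D_j,\qquad D_j=-\sqrt\mu\,\eta_j+O(\mu h_j),\qquad|E_jD_j|\le K\mu^{3/2}h_j.\tag{26}$$
Theorem 4 with $p=\kappa^2+3$ gives $\|h_j\|_p\le K_1\kappa$. With $K_2=e^2K_1$, it follows that
$$E[h_j^3;h_j>K_2\kappa]\le(K_1\kappa)^3e^{-2\kappa^2}\le Ke^{-\kappa^2}.\tag{27}$$

*Step 2: Smooth test functions.* Let $f$ be smooth, with $0<f\le1$ and $|\nabla^af|\le K\kappa^af$ for $a=1,2,3$. We claim that
$$Ef(\tilde\theta_l/\sqrt\mu)=(1+o(1))Ef(Z)+O(e^{-\kappa^2}).\tag{28}$$

Let $Z^\circ\sim\mathcal N(0,C-\mu B\Sigma B)$, and define
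$$g_l=f,\qquad g_j(y)=Eg_{j+1}\big((I-\mu B)y+\sqrt\mu Z^\circ\big).$$
This Gaussian recursion preserves $\mathcal N(0,\Sigma)$, so $Eg_0(Z)=Ef(Z)$. Also, $g_j(y)$ is a Gaussian average of $f$ centered at $(I-\mu B)^{l-j}y$. With $\beta_j=(1-\lambda\mu)^{l-j}$, we therefore have
$$|\nabla^ag_j|\le K\kappa^a\beta_jg_j\quad(a=1,2,3),\qquad g_j(y+z)\le e^{K\kappa\beta_j|z|}g_j(y).\tag{29}$$

Fix $j<l$, and write $y=(I-\mu B)Y_j$, $g=g_{j+1}(y)$ and $H=\nabla^2g_{j+1}(y)$. On $\{h_j\le K_2\kappa\}$, (26) gives
$$|D_j|\le K\sqrt\mu,\qquad E_jD_jD_j'=\mu E_j\eta_j\eta_j'+O(\mu^{3/2}\kappa).$$
Taylor's formula and (29) then yield
$$\begin{aligned}
E_jg_{j+1}(Y_{j+1})&=g+\tfrac\mu2\operatorname{tr}(HE_j\eta_j\eta_j')+O(\mu\gamma\beta_jg),\\
g_j(Y_j)&=g+\tfrac\mu2\operatorname{tr}(HC)+O(\mu\gamma\beta_jg),\\
\nabla^2g_{j+1}(Y_{j+1})&=H+O(\gamma\beta_jg),\\
\nabla^2g_j(Y_j)&=H+O(\gamma\beta_jg).
\end{aligned}\tag{30}$$
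For the second and fourth lines we used $E(1+|Z^\circ|^3)e^{K\kappa\sqrt\mu|Z^\circ|}\le K$. The second line also shows that $g\le2g_j(Y_j)$.

On $\{h_j>K_2\kappa\}$, use instead $|\nabla^ag_{j+1}|\le K\kappa^a\beta_j$ and $|D_j|\le K\sqrt\mu h_j$. The same expansions give (30) with $h_j^3$ in place of $g$ in the error terms.

Now define the perturbed test function
$$\Phi_j=g_j(Y_j)+\tfrac\mu2\operatorname{tr}\big(\nabla^2g_j(Y_j)W_j\big).$$
By (30), the leading term of $E_j\Phi_{j+1}-\Phi_j$ is
$$\tfrac\mu2\operatorname{tr}\big[H\{E_j(\eta_j\eta_j'+W_{j+1})-W_j-C\}\big],$$
which is $O(\mu\varepsilon\kappa^2\beta_jg)$ by (22). Writing $a_j=Eg_j(Y_j)$ and using (27), we obtain
$$|E\Phi_{j+1}-E\Phi_j|\le K\mu\gamma\beta_j(a_j+e^{-\kappa^2}).$$
Moreover, $|E\Phi_j-a_j|\le K\gamma a_j$ and $\sum_j\mu\beta_j\le1/\lambda$. Hence
$$\max_j|a_j-a_0|\le K\gamma\big(\max_ja_j+e^{-\kappa^2}\big).$$
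Since $\gamma\to0$, this gives $a_l=(1+o(1))g_0(Y_0)+O(e^{-\kappa^2})$.

Because $\beta_0\le\kappa^{-3}$, (29) implies
$$|\log g_0(Z)-\log g_0(Y_0)|\le K\kappa^{-2}(|Z|+\kappa).$$
Thus $g_0(Y_0)=(1+o(1))Ef(Z)$. Finally, $|Y_l-\tilde\theta_l/\sqrt\mu|\le K\sqrt\mu$ on $\{h_l\le K_2\kappa\}$. On that event, replacing one by the other changes $f$ by a factor $1+o(1)$. The complement is controlled by (27), and (28) follows.

*Step 3: Passing to indicators.* Let $\psi(z)=(1+e^{-z})^{-1}$ and
$$\omega(y)=(1+\kappa^2|y|^2)^{1/2}-\kappa s,\qquad f_u(y)=\psi(\omega(y)+u).$$
Since $|\psi^{(a)}|\le K\psi$ and $|\nabla^a\omega|\le K\kappa^a$ for $a=1,2,3$, Step 2 applies uniformly in $u$. Note that $0\le\omega(y)-\kappa(|y|-s)\le1$. Consequently, for $b>0$,
$$f_{-b}(y)-4e^{-b}f_0(y)\le\mathbf 1_{\{|y|>s\}}\le(1+e^{-b})f_b(y).\tag{31}$$

Choose $b=(\kappa/(1+s))^{1/2}\to\infty$, and let $\zeta$ have distribution function $\psi$. Then
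$$EG\Big(s+\frac{\zeta-u}\kappa\Big)\le Ef_u(Z)\le EG\Big(s+\frac{\zeta-u-1}\kappa\Big).$$
By (25), $G(s+t)/G(s)$ tends to one if $(1+s)t\to0$, and it never exceeds $e^{K(1+s)|t|}$. Since $Ee^{|\zeta|/2}<\infty$, dominated convergence gives $Ef_u(Z)=(1+o(1))G(s)$ for $u=0,\pm b$. Also, $e^{-\kappa^2}=o(G(s))$ by (25). The lemma follows from (28) and (31). ∎

*Proof of Theorem 11:* For every $r>0$,
$$\Psi(r)\le K(\Pi_n(r)+\rho).\tag{32}$$
This follows from (16) if $\sqrt\mu\le r\le\delta/2$. For smaller $r$ we have $\Pi_n(r)\ge c$, and for larger $r$ we have $\Psi(r)\le K\rho$.

It suffices to prove (24) along an arbitrary sequence of levels $r=s\sqrt\mu$. Put $\bar G(s)=P(|Z_{\alpha_n}|>s)\le\Pi_n(r)$. Let $s_*=K_3\sqrt{\log(1/\rho)}$, so that $s_*\to\infty$ and $s_*=o(\mu^{-1/6})$. By (14), we can fix $K_3$ so large that
$$P\big(|x_n|>(s_*-1)\sqrt\mu\big)+\bar G(s_*)\le K\rho^2.\tag{33}$$
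Passing to a subsequence, we may suppose that $s$ is bounded or tends to infinity. We may also suppose that either $s\le s_*$ throughout or $s>s_*$ throughout.

Take $\kappa=L(1+\min\{s,s_*\})$, where $L\to\infty$ so slowly that $\sqrt\mu\kappa^3\to0$. When $s$ is bounded, require also $\rho\log\kappa\to0$. Put $l=\lceil3(\lambda\mu)^{-1}\log\kappa\rceil\le N/2$ and
$$\Omega_0=\{|m_{n-l}|\le\sqrt\mu,\ \chi_{n-l}=\dots=\chi_{n-1}=0\}.$$
On $\Omega_0$ we have $|m_n|\le\kappa^{-3}\sqrt\mu$. We compare $\mathcal E=\{|\tilde\theta_n|>r\}$ with the event $\mathcal E'$ whose probability is $\Pi_n(r)$, first on $\Omega_0$ and then on its complement.

*Step 1: The event $\Omega_0$.* If $s>s_*$, both $P(\mathcal E\cap\Omega_0)$ and $P(\mathcal E'\cap\Omega_0)$ are $O(\rho^2)$ by (33).

Suppose that $s\le s_*$. By (14) and (25),
$$P\big(|m_{n-l}|\le\sqrt\mu,\ |\tilde\theta_{n-l}|>\kappa\sqrt\mu\big)\le Ke^{-c(\kappa-1)^2}=o(\bar G(s)).$$
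Lemma 13, applied at time $n-l$, therefore gives
$$P(\mathcal E\cap\Omega_0)=P(\{|Z_{\alpha_n}|>s\}\cap\Omega_0)+o(\bar G(s)).$$
On $\Omega_0$, the events $\{|Z_{\alpha_n}|>s\}$ and $\mathcal E'$ can differ only if $|Z_{\alpha_n}|\le s<\kappa^{-3}$. This has probability $o(1)$, and for such $s$ we have $\bar G(s)\to1$. In both cases,
$$P(\mathcal E\cap\Omega_0)-P(\mathcal E'\cap\Omega_0)=o(\Pi_n(r)+\rho).$$

*Step 2: The complement, when $s\to\infty$.* If the last $N$ steps contain no jump, then $|m_{n-l}|\le K\mu$ and $\Omega_0$ occurs. Hence (13) gives
$$P(\Omega_0^c)+\mu^{-1}E[|x_n|^2;\Omega_0^c]\le K\min\{1,\rho\log(1/\mu)\}\le K\Psi(r)\log s.\tag{34}$$
The last inequality uses $\log(1/\mu)=2\log s+2\log(1/r)$.

Both $\mathcal E$ and $\mathcal E'$ agree with $\{|m_n|>r\}$ outside the union of the three events
$$\big\{\big||m_n|-r\big|\le r/\sqrt s\big\},\qquad\{|x_n|>r/\sqrt s\},\qquad\{|Z_{\alpha_n}|>s\}.$$
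By (15), the first has probability at most $K(\varepsilon+\rho/\sqrt s)=o(\rho)$. By (34) and Chebyshev's inequality, the other two meet $\Omega_0^c$ with probability at most $K\Psi(r)(\log s)/s$. By (32), all these terms are $o(\Pi_n(r)+\rho)$.

*Step 3: The complement, when $s$ is bounded.* Now $\Pi_n(r)$ is bounded away from zero, so an additive error $o(1)$ suffices. A jump in the last $l$ steps has probability $O(\rho\log\kappa)$. On the rest of $\Omega_0^c$, (7) gives $|m_n|\ge\kappa^{-K}\sqrt\mu$. Thus, by (15),
$$P(\Omega_0^c,\ |m_n|\le\kappa\sqrt\mu)\le K\rho\log\kappa\to0.$$
If $|m_n|>\kappa\sqrt\mu$, then $\mathcal E'$ occurs. So does $\mathcal E$, unless $|x_n|\ge(\kappa-s)\sqrt\mu$, which has probability $o(1)$. This proves (24).

For the last assertion, apply (17) to $F(j,z)=\min\{1,(|z|-r_0)_+\}$. It shows that $\Pi_n(r_0)/\rho$ is bounded away from zero. Since $\Pi_n$ is nonincreasing, the term $\rho$ in (24) can be dropped for $r\le r_0$. ∎

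The function $\Pi_n$ can often be made explicit. Let $\lambda_j$ be the smallest eigenvalue of $B_j$, and define the recovery time
$$T_{ij}(r)=\inf\{t\ge0:|e^{-B_jt}\Delta_{ij}|\le r\}.$$

**Corollary 14:** In Theorem 11, let the chain be stationary with distribution $\pi$. Assume one of the following.

a) $\rho\log(1/\mu)\to0$.

b) Whenever $q_{ij}>0$, the vector $\Delta_{ij}$ is not orthogonal to the $\lambda_j$-eigenspace of $B_j$. This is automatic if $d=1$.

Then the conclusions of Theorem 11 hold with $\Pi_n$ replaced by
$$\Pi(r)=\sum_{i\ne j}\frac{\pi(i)q_{ij}}{q_j}\Big[1-\big(1-G_j(r/\sqrt\mu)\big)e^{-\rho q_jT_{ij}(r)}\Big].\tag{35}$$

*Proof:* Stationarity gives $\sum_{i:i\ne j}\pi(i)q_{ij}/q_j=\pi(j)$. For $r<\mu$, both $\Pi_n(r)$ and $\Pi(r)$ tend to one uniformly. For $r\ge\mu$, by (32) and the independence of the $Z_j$, it suffices to show that
$$P(\alpha_n=j,|m_n|>r)=\sum_{i:i\ne j}\frac{\pi(i)q_{ij}}{q_j}\big(1-e^{-\rho q_jT_{ij}(r)}\big)+o(\Psi(r)).\tag{36}$$

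Apply (18) to the indicator of this event. Only indices $l\le(\lambda\mu)^{-1}\log_+(K/r)\le N$ contribute, and for large $K$ these include all $l<T_{ij}(r)/\mu$. Their weights $\varepsilon(1-\varepsilon q_j)^l$ sum to at most $K\Psi(r)$.

For each such $l$, outside an event of probability $o(1)$,
$$|(I-\mu B_j)^l(I-\mu B_i)m_k|\le o(1)\,|(I-\mu B_j)^l\Delta_{ij}|,$$
with both $o(1)$ terms uniform in $l$. Under b), the ratio of the two norms is at most $K|m_k|$, and $E|m_k|\le K\rho$. Under a), the norm on the right is at least $\mu^a$ for a fixed $a$. Lemma 6 a) then gives $P(|m_k|>\mu^{a+1})\le K\rho\log(1/\mu)\to0$.

Diagonalizing $B_j$ shows that $|(I-\mu B_j)^l\Delta_{ij}|=e^{O(\mu^2N)}|e^{-\mu lB_j}\Delta_{ij}|$. Moreover, $\log|e^{-B_jt}\Delta_{ij}|$ decreases at rate at least $\lambda$. Hence the expectation in (18) equals
$$\pi(i)\mathbf 1_{\{\mu l<T_{ij}(r)\}}+o(1),$$
except when $\mu l$ lies in an interval of length $o(1)$ about $T_{ij}(r)$. The exceptional indices have total weight $o(\rho)$. Finally,
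$$\sum_{0\le l<T/\mu}\varepsilon(1-\varepsilon q_j)^l=(1-e^{-\rho q_jT})/q_j+O(\varepsilon)$$
uniformly in $T\ge0$. This proves (36). ∎

*Remark 15:* Corollary 14 describes the boundary case of Theorem 7. Suppose that the chain is stationary, b) holds, and $\rho\log(1/\mu)\to a\in(0,\infty)$. For fixed $s>0$ we have $T_{ij}(s\sqrt\mu)=\log(1/\mu)/(2\lambda_j)+O(1)$, so
$$P(|\tilde\theta_n|\le s\sqrt\mu)\to\sum_j\pi(j)e^{-aq_j/(2\lambda_j)}P(|Z_j|\le s).$$
In state $j$, only the fraction $e^{-aq_j/(2\lambda_j)}$ of the probability remains on the diffusion scale.

## V. EXAMPLES: SLOW HMMS AND MULTIUSER DETECTION

### A. Probability Estimates

Let $d=1$ and $\varphi_k=1$. Let the $e_k$ be bounded, centered, independent and identically distributed with variance $\sigma^2>0$, and independent of the chain. Take a stationary chain with two states at distance $h$ and $q_{12}=q_{21}=1$. Then (35) reads
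$$\Pi(r)=1-(r/h)^\rho\,P(\sqrt\mu|Z|\le r),\qquad0<r<h,$$
where $Z\sim\mathcal N(0,\sigma^2/2)$. For $\varepsilon=\mu^2$, for example,
$$P(|\tilde\theta_n|>\mu^{1/4})\sim\tfrac14\mu\log(1/\mu).$$
The Gaussian tail at this level is smaller than every power of $\mu$.

The same model shows that the restriction on $\varepsilon$ in Theorem 11 is needed.

**Proposition 16:** In this model, let $\sigma^2=2$, $Ee_0^3\ne0$, $\hat\theta_0=\theta_0$ and $n=2N$. For every fixed $a>0$, (24) fails when $\rho=\exp(-a\mu^{-1/3})$.

*Proof:* Here
$$u:=x_n/\sqrt\mu=-\sqrt\mu\sum_{k<n}(1-\mu)^ke_{n-1-k},$$
and $P(m_n\ne0)\le K\rho\log(1/\mu)$. Put $s_1=\sqrt a\,\mu^{-1/6}$, so that $\rho\log(1/\mu)=o(P(|Z|>s_1))$. If (24) held, we would have $P(|u|>s)\sim P(|Z|>s)$ uniformly for $0<s\le s_1$.

Hoeffding's inequality gives $P(|u|>s)\le2e^{-cs^2}$ for all $s$. Take $t=b\mu^{-1/6}$ with a sufficiently small fixed $b>0$. The range $s>s_1$ then contributes $o(1)$ to
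$$E\cosh(tu)=1+\int_0^\infty t\sinh(ts)P(|u|>s)\,ds,$$
and likewise for $Z$. We would conclude that $E\cosh(tu)\sim e^{t^2/2}$.

On the other hand, expanding the cumulant generating function of each summand gives
$$\log Ee^{\pm tu}=t^2/2\mp b^3Ee_0^3/18+o(1).$$
Thus $e^{-t^2/2}E\cosh(tu)\to\cosh(b^3Ee_0^3/18)>1$, a contradiction. ∎

### B. Error Probability for a Slow HMM

Return to the general model, and let $\hat\alpha_n$ index a state nearest to $\hat\theta_n$. Let $\tau_{ij}$ be the Lebesgue measure of the set of $t\ge0$ for which $\bar\theta_j-e^{-B_jt}\Delta_{ij}$ is closer to another state than to $\bar\theta_j$.

**Theorem 17:** Assume (A1), (A2), $\rho\to0$, $\mu\log(1/\varepsilon)\to0$ and $n\ge2N$. Then
$$P(\hat\alpha_n\ne\alpha_n)=\rho\sum_{i\ne j}\pi_n(i)q_{ij}\tau_{ij}+o(\rho).\tag{37}$$

*Proof:* Let $F(j,\cdot)$ be bounded and Lipschitz, and zero for $|z|\le\delta/2$. With constants depending on $F$,
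$$E|F(\alpha_n,\tilde\theta_n)-F(\alpha_n,m_n)|\le KE[|x_n|;|m_n|>\delta/4]+KP(|x_n|>\delta/4).$$
The event $\{|m_n|>\delta/4\}$ requires a jump in the last $K/\mu$ steps. By (13) and (14), the right-hand side is at most $K\rho\sqrt\mu+Ke^{-c/\mu}=o(\rho)$. Thus (17) holds for such $F$ with $\tilde\theta_n$ in place of $m_n$.

In state $j$, the set of errors $\tilde\theta_n$ that cause a wrong decision lies between a finite union of open half-spaces and its closure. These half-spaces are at distance at least $\delta$ from the origin. The analytic curve $e^{-B_jt}\Delta_{ij}$ tends to zero, so it spends zero time on their boundary hyperplanes. Approximating the two indicators from below and above by functions $F$ proves (37). ∎

For $\varphi_k=1$ and equally spaced scalar states listed in increasing order, $\tau_{ij}=\log(2|i-j|)$. If no state is absorbing and $\varepsilon=\mu^2$, the error probability is therefore of exact order $\mu$. The Gaussian expression in [1, Theorem 27] is exponentially small in $1/\mu$, so it does not give the order of this probability.

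### C. Adaptive Multiuser Detection

Let $\alpha_k$ describe the active users, $\varphi_k$ the received vector, and $y_k$ the training bit. Suppose that $(\varphi_k,y_k)$ is bounded and that its conditional law given $\mathcal F_k$ depends only on $\alpha_k$. The optimal linear receiver in state $i$ is
$$\bar\theta_i=B_i^{-1}E(\varphi_ky_k\mid\alpha_k=i),\qquad B_i=E(A_k\mid\alpha_k=i).$$
Assume that the $B_i$ and $C_i=E(\xi_k\xi_k'\mid\alpha_k=i)$ are positive definite and that the receivers are distinct.

The orthogonality principle gives $E_k\xi_k=0$. Hence (A2) and (A4) hold with $V_k$, $v_k$ and $W_k$ equal to zero. The results above apply although the regressor depends on the chain. In particular, (21) and (35) show that the cost of a change in the user population is governed by the covariance $B_j$ after the change.

## VI. FURTHER REMARKS AND EXTENSIONS

*1) Unbounded Signals:* Put $J_k=|A_k|+|\xi_k|$. Suppose that boundedness of the signals in (A2) is replaced by
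$$E_kJ_k^{p_0}\le K,\qquad E_k[\chi_kJ_k^{p_0}]\le K\varepsilon$$
for some $p_0>2$, with $V_k$ and $v_k$ still bounded. Then Theorem 7 remains valid, as does Theorem 8 for $p<p_0$.

Indeed, the bounds on the increments in (10) and (12) acquire a factor $1+J_k$, which is absorbed on taking conditional expectations. Thus (8) and (13) hold for $p\le p_0$, and the two proofs use no higher moments. This covers the unbounded martingale difference signals mentioned in [1] when their moment bounds hold conditionally. Theorems 11 and 17 are proved only for bounded signals.

*2) Remaining Questions:* We have not obtained rates for the $o(1)$ terms. At fixed levels above the largest jump, Theorem 11 does not identify the leading term of the tail, because a single jump cannot produce such a lag. The semi-Markov parameters proposed in [1] are also not covered. Section III uses only the bound $E_k\chi_k\le K\varepsilon$ on the chain, but Lemmas 6 and 13 use its Markov property.

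## REFERENCES

[1] G. G. Yin and V. Krishnamurthy, "LMS algorithms for tracking slow Markov chains with applications to hidden Markov estimation and adaptive multiuser detection," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[2] G. G. Yin and V. Krishnamurthy, "Least mean square algorithms with Markov regime-switching limit," *IEEE Trans. Autom. Control*, vol. 50, no. 5, 2005.

[3] A. Hashemi, G. Yin, and L. Y. Wang, "Sign-error adaptive filtering algorithms for Markovian parameters," arXiv:1212.5185, 2012.

[4] B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson, Jr., "Stationary and nonstationary learning characteristics of the LMS adaptive filter," *Proc. IEEE*, vol. 64, no. 8, 1976.

[5] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, no. 8, 1995.

[6] R. Aguech, E. Moulines, and P. Priouret, "On a perturbation approach for the analysis of stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 39, no. 3, 2000.

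[7] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[8] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri, "Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[9] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[10] "Normalized and self-normalized Cramér-type moderate deviations for stochastic gradient descent," arXiv:2612.07081, 2026.

[11] G. Huang, M. Jansen, M. Mandjes, P. Spreij, and K. De Turck, "Markov-modulated Ornstein–Uhlenbeck processes," arXiv:1412.7952, 2014.

[12] R. Khasminskii and O. Zeitouni, "Asymptotic filtering for finite state Markov chains," *Stochastic Process. Appl.*, vol. 63, 1996.

[13] M. Khammassi, V. Bordignon, V. Matta, and A. H. Sayed, "Fundamental social learning scaling law for tracking hidden Markov models," in *Proc. IEEE ICASSP*, 2025.

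[14] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, 1969.

[15] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory*. Cambridge, MA: MIT Press, 1984.

[16] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward, "Matrix concentration for products," arXiv:2003.05437, 2020.

[17] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, and H.-T. Wai, "Tight high probability bounds for linear stochastic approximation with fixed stepsize," in *Proc. NeurIPS*, 2021.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. New York: Wiley, 1986.
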